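\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{Optimal Non-Reversible Perturbations of Langevin Dynamics\\ for General Gibbs Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a universal constant, how fast Langevin dynamics can be made to converge by a Gibbs-preserving drift with a large energy budget $K$. In every dimension $d\geq3$, and without convexity assumptions, the optimal relaxation time is of order $\ell/\sqrt K$, where $\ell^2$ is the value of a convex least action problem. A single smooth, time-independent drift attains this order, and time dependence, auxiliary variables and interactions cannot improve it. We also prove that $\ell^2\leq Cd\lambda^{-1}\log(2+\kappa)$, where $\lambda$ is the spectral gap and $\kappa$ is an averaged condition number. This square-root law is sharp, including the logarithm.
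\end{abstract}

\section{Introduction}

Langevin diffusions underlie many methods for sampling and global optimisation. They can be accelerated by adding a drift which leaves the Gibbs measure invariant \citep{HHS93,HHS05,DLP16}. \citet[Section 2.2.2]{Sha22} asks whether an optimal drift of this kind can be determined. He poses this as the outer level of a bilevel problem, whose objective may account for both the rate of convergence and the cost. We study this question at a fixed temperature, with no parametric restriction on the drift, in the form
\begin{equation}\label{eq:problem}
T(K)=\inf_{\gamma}\ \trel(\gamma)\quad\text{subject to}\quad \nabla\cdot(\mu\gamma)=0,\qquad \int|\gamma|^2\,\dd\mu\leq K.
\end{equation}
Here $\mu=e^{-V}$ is the Gibbs density on $\R^d$, and $\trel(\gamma)$ is the $L^2(\mu)$ relaxation time of the perturbed diffusion. We call $\int|\gamma|^2\dd\mu$ the \emph{energy} of the drift. It is also the entropy production rate of the stationary process.

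For Gaussian targets, the optimal linear drift is known, and its asymptotic rate of convergence stays bounded however large the budget \citep{HHS93,LNP13}. \citet{ZMSZ26} optimise irreversible perturbations of the discretised dynamics. For a fixed flow on a compact manifold, the limit of large amplitude is described by \citet{CKRZ08} and \citet{FHPS10}. Building on this theory, \citet{FLLX26} construct steady drifts which give arbitrarily fast convergence to general targets. \citet{CFIN23} use time-dependent mixing flows on the torus to obtain a relaxation time $O(K^{-1/2}\log^2K)$, with a constant whose dependence on the target is unknown. For the uniform measure, time-dependent flows with faster dissipation are available \citep{ELM23,HCR25}. In the other direction, the energy gives lower bounds on mixing and correlation times \citep{LTD11,DGS23}. To our knowledge, no matching upper and lower bounds have identified how \eqref{eq:problem} depends on $\mu$.

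A related literature enlarges the state space. The best mixing time of a lifted Markov chain is governed by a multicommodity flow problem \citep{CLP99}. Second-order lifts of a diffusion can at best replace the relaxation time $\lambda^{-1}$ by its square root \citep{EL24}, and kinetic Langevin dynamics achieves this when $V$ is convex \citep{CLW23}.

In this article, we solve \eqref{eq:problem} for large $K$, up to a factor which depends on neither $V$ nor $d$. The answer is given by a least action problem for the generalised incompressible flows of \citet{Bre89}. We then find the sharp bound on this action in terms of the spectral gap. This yields a square-root acceleration, up to a logarithm, with no convexity and no auxiliary variables.

\section{Optimal Perturbations in Continuous Time}

\subsection{The Dynamics}

We identify $\mu$ with its density, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A \emph{perturbation} is a bounded smooth vector field $\gamma$ with $\nabla\cdot(\mu\gamma)=0$. It defines the diffusion
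\begin{equation}\label{eq:sde}
\dd z_t=[-\nabla V(z_t)+\gamma(z_t)]\,\dd t+\sqrt2\,\dd W_t ,
\end{equation}
which has invariant law $\mu$ and generator $\mathcal L+\gamma\cdot\nabla$, where $\mathcal L=\Delta-\nabla V\cdot\nabla$. Other temperatures reduce to this one by rescaling $V$ and time. If $P_t^\gamma$ is the transition semigroup, we set
\[
\trel(\gamma)=\inf\{t\geq0:\ \|P^\gamma_th\|\leq e^{-1}\|h\|\text{ for all $h\in L^2(\mu)$ with mean zero}\}.
\]
Thus $\trel(0)=1/\lambda$, where $\lambda$ is the largest constant such that $\lambda\Var_\mu h\leq\|\nabla h\|^2$ for all $h$.

We will compare \eqref{eq:sde} with a much larger class of algorithms. Consider any process satisfying
\begin{equation}\label{eq:control}
\dd z_t=[-\nabla V(z_t)+g_t]\,\dd t+\sqrt2\,\dd W_t,\qquad z_t\sim\mu,\qquad \E|g_t|^2\leq K\qquad(t\geq0),
\end{equation}
where $g$ is progressively measurable on an arbitrary filtered space. This covers time-dependent and random perturbations. It also covers drifts driven by auxiliary variables or by other particles, provided that the marginal law of $z_t$ remains $\mu$. Let $T_0(K)$ be the infimum, over all such processes, of the times $t$ at which
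\begin{equation}\label{eq:cov}
\Cov(h(z_0),h(z_t))\leq\tfrac12\Var_\mu h\qquad\text{for all }h\in L^2(\mu).
\end{equation}
Since \eqref{eq:control} contains the stationary version of \eqref{eq:sde}, we have $T_0(K)\leq T(K)$.

\subsection{A Least Action Problem}

An \emph{admissible flow} is a process $(X_s)_{s\in[0,1]}$ with absolutely continuous paths such that
\begin{equation}\label{eq:admissible}
X_s\sim\mu\ \text{ for all }s,\qquad \E\,|h(X_1)-h(X_0)|^2\geq\Var_\mu h\ \text{ for all }h\in L^2(\mu).
\end{equation}
By density, it suffices to check the second condition for $h\in C_c^\infty$. We define
\begin{equation}\label{eq:ell}
\ell^2=\ell(\mu)^2=\inf\Big\{\E\int_0^1|\dot X_s|^2\,\dd s:\ X\text{ is an admissible flow}\Big\},
\end{equation}
and call the expectation the \emph{action} of $X$. This is the problem of \citet{Bre89}, with a spectral gap constraint in place of a prescribed law for $(X_0,X_1)$. The objective and the constraints are linear in the law of $X$, so the problem is convex.

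Taking $h$ to be each coordinate in turn gives $\ell^2\geq\tr\Cov(\mu)>0$. If $\mu$ is a centred Gaussian and $\xi,\xi'\sim\mu$ are independent, then $X_s=\xi\cos(\pi s/3)+\xi'\sin(\pi s/3)$ is admissible by Mehler's formula. In that case $\ell^2\leq(\pi/3)^2\tr\Cov(\mu)$.

\section{Main Results}

We first identify the optimal relaxation time, and then compare it with that of the reversible diffusion.

\subsection{The Optimal Relaxation Time}

\begin{assumption}\label{ass}
The dimension satisfies $d\geq3$. The potential $V$ is smooth, $\int e^{-V}\dd x=1$, and as $|x|\to\infty$ we have $|\nabla V(x)|\to\infty$ and $|\nabla^2V(x)|=o(|\nabla V(x)|^2)$.
\end{assumption}

This places no restriction on the shape of $V$ in any bounded region. It implies that $\lambda>0$ and $\|\nabla V\|<\infty$ (see Lemma~\ref{lem:avg}).

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, whenever Assumption~\ref{ass} holds,
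\[
\ell\ \leq\ \liminf_{K\to\infty}\sqrt K\,T_0(K)\ \leq\ \limsup_{K\to\infty}\sqrt K\,T(K)\ \leq\ C\ell .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For large budgets, a fixed perturbation is therefore as good as every algorithm in \eqref{eq:control}, up to a universal factor. For a Gaussian target, $T(K)$ has order $(\tr\Cov(\mu)/K)^{1/2}$.

The upper bound is the main difficulty. The paths of an admissible flow pass through each point with many different velocities, whereas a perturbation has only one. \citet{Shn94} showed that generalised flows in dimension $d\geq3$ can be approximated weakly by smooth time-dependent flows. Here we need a steady flow, and an estimate in operator norm in the presence of noise. We obtain both by interleaving periodic networks of pipes on two small scales. The use of disjoint pipes comes from the Mikado flows of \citet{DS17}, and one step adapts the velocity averaging argument of \citet{GLPS88}. The networks involve only three coordinates, which is why $C$ does not depend on $d$.

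\subsection{Square-Root Acceleration}

Define the averaged condition number $\kappa=\|\nabla V\|^2/(d\lambda)$. If $\nabla^2V\preccurlyeq LI$, then integration by parts gives $\kappa\leq L/\lambda$.

\begin{theorem}\label{thm:sqrt}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:sqrt}
\ell\leq\sqrt{\frac d\lambda}\,\Big(5+\sqrt{\log(2+10\sqrt\kappa)}\Big).
\end{equation}
Conversely, there is a universal $c>0$ such that, for every $d\geq3$, there are potentials satisfying Assumption~\ref{ass} with $\kappa$ arbitrarily large and $\ell^2\geq c\,d\lambda^{-1}\log(2+\kappa)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sqrt}.
\end{proof}

The proof of \eqref{eq:sqrt} measures the length of the heat flow by its entropy dissipation, as in \citet{OV00}. The result is analogous to the bound on the displacement of a random walk which follows from \citet{Car85} and \citet{Var85}.

To compare with kinetic samplers, we fix the energy at one unit per coordinate and tune the strength of the reversible part, as one would tune a friction coefficient.

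\begin{corollary}
Under Assumption~\ref{ass}, for every sufficiently small $\varepsilon>0$ there is a perturbation $\gamma$ with $\|\gamma\|^2\leq d$ such that the diffusion generated by $\varepsilon\mathcal L+\gamma\cdot\nabla$ has relaxation time at most
\[
t_*=C\sqrt{\lambda^{-1}\log(2+\kappa)},
\]
where $C$ is universal. Each $h\in L^2(\mu)$ has asymptotic variance at most $4t_*\Var_\mu h$ under this diffusion.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:main} and~\ref{thm:sqrt} with $K=d/\varepsilon^2$, and multiply the generator by $\varepsilon$. Let $P_t$ be the resulting semigroup. For $h$ with mean zero, the asymptotic variance is $2\int_0^\infty\langle h,P_th\rangle\dd t\leq2t_*\|h\|^2\sum_{n\geq0}e^{-n}$.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} gives a benchmark for any parametric family of perturbations, including one tuned by the two-timescale method proposed by \citet{Sha22}. It does not supply a practical sampler. Our drifts use global information about $\mu$ and oscillate on small scales, and their energy does not measure the cost of discretising them. It would be interesting to know whether the convexity of \eqref{eq:ell} can be exploited to learn good perturbations online.

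Several theoretical questions also remain. We have not quantified how large $K$ must be in terms of $V$, and we do not know whether $\sqrt K\,T(K)$ converges. The construction needs $d\geq3$ so that pipes can pass one another, and the planar case is left open. Finally, our lower bound concerns the relaxation time only. We make no claim of optimality for the asymptotic variance.

\begin{thebibliography}{99}\small
\bibitem[Brenier(1989)]{Bre89} Brenier, Y. The least action principle and the related concept of generalized flows for incompressible perfect fluids. \emph{J. Amer. Math. Soc.}, 2, 1989.
\bibitem[Cao et~al.(2023)]{CLW23} Cao, Y., Lu, J., and Wang, L. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. \emph{Arch. Ration. Mech. Anal.}, 247, 2023.
\bibitem[Carne(1985)]{Car85} Carne, T.~K. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.}, 109, 1985.
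\bibitem[Chen et~al.(1999)]{CLP99} Chen, F., Lov\'asz, L., and Pak, I. Lifting Markov chains to speed up mixing. In \emph{Proc. STOC}, 1999.
\bibitem[Christie et~al.(2023)]{CFIN23} Christie, A., Feng, Y., Iyer, G., and Novikov, A. Speeding up Langevin dynamics by mixing. arXiv:2303.18168, 2023.
\bibitem[Constantin et~al.(2008)]{CKRZ08} Constantin, P., Kiselev, A., Ryzhik, L., and Zlato\v s, A. Diffusion and mixing in fluid flow. \emph{Ann. of Math.}, 168, 2008.
\bibitem[Daneri and Sz\'ekelyhidi(2017)]{DS17} Daneri, S. and Sz\'ekelyhidi, L. Non-uniqueness and h-principle for H\"older-continuous weak solutions of the Euler equations. \emph{Arch. Ration. Mech. Anal.}, 224, 2017.
\bibitem[Dechant et~al.(2023)]{DGS23} Dechant, A., Garnier-Brun, J., and Sasa, S. Thermodynamic bounds on correlation times. arXiv:2303.13038, 2023.
\bibitem[Duncan et~al.(2016)]{DLP16} Duncan, A.~B., Leli\`evre, T., and Pavliotis, G.~A. Variance reduction using nonreversible Langevin samplers. \emph{J. Stat. Phys.}, 163, 2016.
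\bibitem[Eberle and L\"orler(2024)]{EL24} Eberle, A. and L\"orler, F. Non-reversible lifts of reversible diffusion processes and relaxation times. arXiv:2402.05041, 2024.
\bibitem[Elgindi et~al.(2023)]{ELM23} Elgindi, T.~M., Liss, K., and Mattingly, J.~C. Optimal enhanced dissipation and mixing for a time-periodic, Lipschitz velocity field on $\T^2$. arXiv:2304.05374, 2023.
\bibitem[Feng et~al.(2026)]{FLLX26} Feng, Y., Li, L., Liu, J.-G., and Xu, X. Accelerating sampling via asymptotic relaxation enhancing flows. arXiv:2604.23981, 2026.
\bibitem[Franke et~al.(2010)]{FHPS10} Franke, B., Hwang, C.-R., Pai, H.-M., and Sheu, S.-J. The behavior of the spectral gap under growing drift. \emph{Trans. Amer. Math. Soc.}, 362, 2010.
\bibitem[Golse et~al.(1988)]{GLPS88} Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. Regularity of the moments of the solution of a transport equation. \emph{J. Funct. Anal.}, 76, 1988.
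\bibitem[Hess-Childs and Rowan(2025)]{HCR25} Hess-Childs, E. and Rowan, K. A universal total anomalous dissipator. arXiv preprint, 2025.
\bibitem[Hirsch(1976)]{Hir76} Hirsch, M.~W. \emph{Differential Topology}. Springer, 1976.
\bibitem[Hwang et~al.(1993)]{HHS93} Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. Accelerating Gaussian diffusions. \emph{Ann. Appl. Probab.}, 3, 1993.
\bibitem[Hwang et~al.(2005)]{HHS05} Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. Accelerating diffusions. \emph{Ann. Appl. Probab.}, 15, 2005.
\bibitem[Leli\`evre et~al.(2013)]{LNP13} Leli\`evre, T., Nier, F., and Pavliotis, G.~A. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. \emph{J. Stat. Phys.}, 152, 2013.
\bibitem[Lin et~al.(2011)]{LTD11} Lin, Z., Thiffeault, J.-L., and Doering, C.~R. Optimal stirring strategies for passive scalar mixing. \emph{J. Fluid Mech.}, 675, 2011.
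\bibitem[Otto and Villani(2000)]{OV00} Otto, F. and Villani, C. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.
\bibitem[Sharrock(2022)]{Sha22} Sharrock, L. Two-timescale stochastic approximation for bilevel optimisation problems in continuous-time models. arXiv preprint, 2022.
\bibitem[Shnirelman(1994)]{Shn94} Shnirelman, A.~I. Generalized fluid flows, their approximation and applications. \emph{Geom. Funct. Anal.}, 4, 1994.
\bibitem[Varopoulos(1985)]{Var85} Varopoulos, N.~Th. Long range estimates for Markov chains. \emph{Bull. Sci. Math.}, 109, 1985.
\bibitem[Wei(2018)]{Wei18} Wei, D. Diffusion and mixing in fluid flow via the resolvent estimate. arXiv:1811.11904, 2018. Published in \emph{Sci. China Math.}, 64, 2021.
\bibitem[Zhu et~al.(2026)]{ZMSZ26} Zhu, Q.~J., Marzouk, Y., Spiliopoulos, K., and Zhang, B. Optimizing irreversible perturbations of the unadjusted Langevin algorithm. arXiv:2606.05324, 2026.
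\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout the appendices, $c$ and $C$ denote positive universal constants, while $C_*$ may depend on $d$ and $V$. We use the fact that $\ell<\infty$, which is proved independently in Appendix~\ref{app:sqrt}.

\subsection{The Lower Bound}\label{app:lower}

Processes with tight initial laws and bounded actions are tight in $C([0,1];\R^d)$, by the Arzel\`a--Ascoli theorem. Moreover, the action is lower semicontinuous under weak convergence.

Suppose that $\ell_0=\liminf\sqrt K\,T_0(K)$ is finite. Choose $K_n\to\infty$, processes $(z^n,g^n)$ as in \eqref{eq:control}, and times $t_n$ at which \eqref{eq:cov} holds, with $\sqrt{K_n}\,t_n\to\ell_0$. Set $X^n_s=z^n_0+\int_0^{st_n}g^n_t\,\dd t$. The action of $X^n$ is at most $K_nt_n^2$, and
\[
\E|X^n_s-z^n_{st_n}|\leq t_n\|\nabla V\|+\sqrt{2dt_n}\longrightarrow0 .
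\]
Condition \eqref{eq:cov} says that $\E|h(z^n_{t_n})-h(z^n_0)|^2\geq\Var_\mu h$. Any limit point of $(X^n)$ is therefore an admissible flow with action at most $\ell_0^2$. Hence $\ell\leq\ell_0$.

\subsection{Preliminaries for the Upper Bound}

For a small parameter $\delta>0$, we write $y=y(x)=(x_1,x_2,x_3)/\delta\in\T^3=\R^3/\Z^3$. Functions and subsets of $\T^3$ are regarded as functions and subsets of $\R^d$ through this map. We also write $\|\varphi\|_\delta=\|\varphi\|+\delta\|\nabla\varphi\|$.

\begin{lemma}\label{lem:avg}
Let $w\in C^\infty(\T^3)$ have mean $\bar w$, and let $q$ be smooth with $|q|\leq1$ and $|\nabla q|\leq2+|\nabla V|$. There is a constant $C_w$, depending only on $w$, such that for all $f\in H^1(\mu)$,
\begin{align}
\|f\nabla V\|&\leq3\|\nabla f\|+C_*\|f\|,\label{eq:hardy}\\
\Big|\int(w(y)-\bar w)\,q\,|f|^2\,\dd\mu\Big|&\leq C_w\,\delta\,\|f\|\,(\|\nabla f\|+C_*\|f\|).\label{eq:avg}
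\end{align}
If $w\geq0$ and $\bar w>0$, then for all sufficiently small $\delta$ and all $f\in H^1(\mu)$,
\begin{equation}\label{eq:local}
\|f\|^2\leq C_w\Big(\int w(y)|f|^2\,\dd\mu+\delta^2\|\nabla f\|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
For real $f\in C_c^\infty$, integration by parts gives
\[
\int(|\nabla V|^2-\Delta V)f^2\,\dd\mu=2\int f\,\nabla f\cdot\nabla V\,\dd\mu\leq\tfrac14\|f\nabla V\|^2+4\|\nabla f\|^2 .
\]
Since $\Delta V\leq\frac14|\nabla V|^2+C_*$, we obtain \eqref{eq:hardy}, which extends to complex $f\in H^1(\mu)$ by density. Next, $w-\bar w$ is the divergence of a smooth vector field on $\T^3$. The left side of \eqref{eq:avg} is thus at most $C_w\delta\int|\nabla(q|f|^2\mu)|\dd x$, and \eqref{eq:avg} follows from \eqref{eq:hardy}. Taking $q=1$ and using Young's inequality gives \eqref{eq:local}.
\end{proof}

By \eqref{eq:hardy}, we have $\|\nabla V\|<\infty$ and the embedding $H^1(\mu)\subset L^2(\mu)$ is compact. In particular, $\lambda>0$.

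\paragraph{Networks.} Fix disjoint closed arcs $A_0,\dots,A_7\subset\T$ of positive length, with $A_0=[-\frac18,\frac18]$. Let $\mathcal N\subset\T^3$ be the set where at least two coordinates lie in $A_0$. For $m=1,2,3$, let $\mathcal P_m$ be the set where both coordinates other than $y_m$ lie in $A_m$, and define $\mathcal P'_m$ in the same way using $A_{m+3}$. These seven compact sets are pairwise disjoint, since each requires two of the three coordinates to lie in its own arc. None of them meets $A_7^3$.

\paragraph{Pull-backs.} For a smooth map $\Phi$, not necessarily invertible, and a vector field $j$, let $\Phi^*j=\adj(D\Phi)\,(j\circ\Phi)$, where $\adj$ is the adjugate matrix. Then $(\Phi\circ\Theta)^*=\Theta^*\Phi^*$. The Piola identity and the chain rule give
\begin{equation}\label{eq:piola}
\nabla\cdot\Phi^*j=\det(D\Phi)\,(\nabla\cdot j)\circ\Phi,\qquad \Phi^*j\cdot\nabla(\psi\circ\Phi)=\det(D\Phi)\,(j\cdot\nabla\psi)\circ\Phi .
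\end{equation}
Fix a smooth probability density $a$ on $\T$ supported in $A_0$, and put $\alpha(y)=a(y_1)a(y_2)a(y_3)$. Define $S:\R^d\to\R^d$ by
\[
S_k(x)=\int_0^{x_k}a(t/\delta)\,\dd t\quad(k\leq3),\qquad S_k(x)=x_k\quad(k>3).
\]
The matrix $\adj DS$ is diagonal, with entries $a(y_2)a(y_3)$, $a(y_1)a(y_3)$, $a(y_1)a(y_2)$, $\alpha,\dots,\alpha$. Consequently,
\begin{equation}\label{eq:stair}
|S(x)-x|\leq C\delta,\qquad\det DS=\alpha(y),\qquad |S^*j|\leq C\,\mathbf 1_{\mathcal N}(y)\,|j\circ S| .
\end{equation}
Thus $S^*$ moves any divergence-free field into $\mathcal N$, at the price of a universal factor.

\subsection{From Admissible Flows to a Steady Flow}

In this subsection, $\mathcal H$ is a finite set of real functions in $C_c^\infty+\R$, each with mean zero and norm one in $L^2(\mu)$.

\begin{lemma}\label{lem:tubes}
There are smooth, compactly supported functions $\rho_1,\dots,\rho_n\geq0$ and vector fields $v_1,\dots,v_n$, with $\nabla\cdot(\rho_iv_i)=0$, whose flows $\Xi^i_t$ satisfy, for all $h\in\mathcal H$,
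\[
\sum_i\rho_i\leq2\mu,\qquad\sum_i\int|v_i|^2\rho_i\,\dd x\leq2\ell^2,\qquad\sum_i\int(h\circ\Xi^i_2-h)^2\rho_i\,\dd x\geq\tfrac13 .
\]
\end{lemma}

\begin{proof}
Let $U$ be uniform on $\R/4\Z$. For a random $4$-periodic curve $Y$ independent of $U$, we call the law of $Y_U$ its occupation measure, $\E|\dot Y_U|^2$ its energy, and the numbers $\E|h(Y_{U+2})-h(Y_U)|^2$, $h\in\mathcal H$, its increments.

Take an admissible flow $X$ with action at most $2\ell^2$. Let $Y$ rest at $X_0$, follow $X$, rest at $X_1$, and follow $X$ backwards, each for one unit of time. Its occupation measure is $\mu$, its energy is at most $\ell^2$, and its increments are at least $\frac12$. Now condition $Y$ to stay in a large ball, and let $\nu$ be the new occupation measure. Let $\xi$ be an independent vector with a smooth density $k$ supported near the origin. If the ball is large enough, and then the support of $k$ is small enough, the curve $Y+\xi$ has occupation density $k*\nu\leq\frac32\mu$, energy less than $2\ell^2$, and increments greater than $\frac13$.

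These bounds, with $\frac32$ slightly increased, survive any sufficiently fine approximation of $Y$ within a fixed compact set, provided that the energy converges and the law of $(Y_U,Y_{U+2})$ converges weakly. Indeed, $k*\nu$ then converges uniformly, and $\mu$ is bounded below on compact sets. We make three such approximations in turn.

First, by the law of large numbers, we replace the law of $Y$ by an empirical law on finitely many loops. Second, we replace each loop by a smoothly embedded loop which is close in $H^1$. This is possible because embeddings of the circle are dense when $d\geq3$ \citep[Chapter 2]{Hir76}. Third, an embedded loop $\omega$ has trivial normal bundle, and so extends to an embedding $G$ of $(\R/4\Z)\times B^{d-1}$ with $G(\cdot,0)=\omega$. We replace $\omega$ by the random loop $G(\cdot,\xi')$, where $\xi'$ has a smooth density supported near $0$. The occupation density $\rho$ of this tube is smooth. It is preserved by the flow of any $v\in C_c^\infty$ which equals $(\partial_1G)\circ G^{-1}$ near its support, and the loops of the tube are orbits of $v$.

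Since $Y$ now has a smooth occupation density, we may finally replace the law of $\xi$ by a finitely supported approximation, again with uniform convergence of the occupation density. Then $Y+\xi$ is a finite mixture of translated tubes. We take $\rho_i$ to be their densities multiplied by the mixture weights, and $v_i$ to be their velocity fields.
\end{proof}

These tubes overlap. The next result separates them, with a loss which does not depend on their number.

\begin{proposition}\label{prop:steady}
There is a compactly supported perturbation $u$ with $\|u\|\leq C\ell$ such that, for each $h\in\mathcal H$, some $\psi\in C_c^\infty$ satisfies
\[
\|\psi\|+\|u\cdot\nabla\psi\|\leq C,\qquad\langle h,u\cdot\nabla\psi\rangle\geq1 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Test functions for each tube.} Take $\rho_i,v_i$ from Lemma~\ref{lem:tubes}, and put $j_i=\rho_iv_i$. For $h\in\mathcal H$, let $g_i=h\circ\Xi_2^i-h$ and $\psi_i=-\int_0^2g_i\circ\Xi^i_{-t}\,\dd t$. Then $\psi_i\in C_c^\infty$ and $v_i\cdot\nabla\psi_i=g_i\circ\Xi^i_{-2}-g_i$. Since $\Xi^i$ preserves $\rho_i$, we have $\sum_i\int g_i^2\rho_i\leq4\sum_i\int h^2\rho_i\leq8$, and
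\begin{equation}\label{eq:tubetest}
\sum_i\int\big(\psi_i^2+(v_i\cdot\nabla\psi_i)^2\big)\rho_i\,\dd x\leq64,\qquad\sum_i\int h\,j_i\cdot\nabla\psi_i\,\dd x=\sum_i\int g_i^2\rho_i\,\dd x\geq\tfrac13 .
\end{equation}
Choose $\theta_0>0$ such that $n\theta_0\leq\frac13$ and $\theta_0\sum_i\|\psi_i\|^2\leq1$ for every $h\in\mathcal H$. Define
\[
\theta_i=\frac{\rho_i}{3\mu}+\theta_0,\qquad c_i=-\tfrac12+\theta_1+\dots+\theta_{i-1}+\tfrac12\theta_i\qquad(1\leq i\leq n).
\]
For each $x$, the open intervals with centres $c_i(x)$ and lengths $\theta_i(x)$ are disjoint subsets of $(-\frac12,\frac12)$.

\emph{Step 2: Disjoint copies of the network.} Let $\mathbf e=e_1+e_2+e_3$ and $Z(y)=\sum_{k=1}^3\exp(2\pi\mathrm iy_k)$. Where $Z\notin(-\infty,0]$, put $\vartheta=\frac1{2\pi}\operatorname{Arg}Z\in(-\frac12,\frac12)$. We have
\begin{equation}\label{eq:equiv}
Z(y+t\mathbf e)=e^{2\pi\mathrm it}Z(y).
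\end{equation}
Thus $\mathbf e\cdot\nabla_y\vartheta=1$. Also, $|\nabla_y\vartheta|\leq C$ where $|Z|>\frac13$. On $\mathcal N$ we have $\operatorname{Re}Z\geq\sqrt2-1$, and hence $|Z|\geq\frac25$ and $|\vartheta|\leq\frac14$. Among the points at which $\vartheta(y)$ is defined, consider
\begin{align*}
\Omega_i&=\{x:\ |Z(y)|>\tfrac13,\ |\vartheta(y)-c_i(x)|<\tfrac12\theta_i(x)\},\\
\Omega_i'&=\{x:\ |Z(y)|\geq\tfrac25,\ |\vartheta(y)-c_i(x)|\leq\tfrac14\theta_i(x)\}.
\end{align*}
The sets $\Omega_i$ are open and disjoint, and $\Omega_i'\subset\Omega_i$ is closed in $\R^d$. On $\Omega_i$, define
\[
\tau_i(x,y)=\frac{\vartheta(y)-c_i(x)}{\theta_i(x)}-\vartheta(y),\qquad\Theta_i(x)=x+\delta\,\tau_i(x,y(x))\,\mathbf e,\qquad\Phi_i=S\circ\Theta_i .
\]
By \eqref{eq:equiv}, the map $\Theta_i$ preserves $|Z|$ and changes $\vartheta$ to $(\vartheta-c_i)/\theta_i$. It follows from \eqref{eq:stair} that $\Phi_i^*j_i=\Theta_i^*S^*j_i$ and $\det D\Phi_i$ vanish outside $\Omega'_i$. Extended by zero, $\Phi_i^*j_i$ is therefore smooth and compactly supported, and it is divergence-free by \eqref{eq:piola}. Let $\zeta_i:\R^d\to[0,1]$ be smooth, supported in $\Omega_i$, and equal to one near $\Omega_i'$. We set
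\[
u=\mu^{-1}\sum_i\Phi_i^*j_i,\qquad\psi=\sum_i\zeta_i\,(\psi_i\circ\Phi_i).
\]

\emph{Step 3: Estimates.} We have $D\Theta_i=I+\mathbf e\otimes p$, where $p=(\theta_i^{-1}-1)\nabla_y\vartheta+O(\delta)$. This matrix has determinant $1+\mathbf e\cdot p=\theta_i^{-1}+O(\delta)$. Its adjugate is $(1+\mathbf e\cdot p)I-\mathbf e\otimes p$, which has operator norm at most $C/\theta_i$ for small $\delta$. By \eqref{eq:piola} and \eqref{eq:stair}, on $\Omega_i$ we have $|\Phi_i(x)-x|\leq C\delta$ and
\[
|\mu u|\leq\frac C{\theta_i}|j_i\circ\Phi_i|,\qquad\mu\,u\cdot\nabla\psi=\alpha(y+\tau_i\mathbf e)\,\big(\theta_i^{-1}+O(\delta)\big)\,(j_i\cdot\nabla\psi_i)\circ\Phi_i .
\]

Now regard $x$ and $y$ as independent variables, and let $O_i(x)\subset\T^3$ be the set of $y$ satisfying the conditions which define $\Omega_i$. On each circle $\{y+t\mathbf e:t\in\T\}$ with $|Z|>\frac13$, the set $O_i(x)$ is an arc occupying a fraction $\theta_i(x)$. The map $y\mapsto y+\tau_i\mathbf e$ stretches this arc uniformly onto the circle minus a point. Since $\alpha$ vanishes where $|Z|\leq\frac13$, we get
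\[
|O_i(x)|\leq\theta_i(x),\qquad\int_{O_i(x)}\theta_i(x)^{-1}\alpha(y+\tau_i\mathbf e)\,\dd y=\int_{\T^3}\alpha\,\dd y=1 .
\]
Recall that $\int F(x,y(x))\dd x\to\iint F\,\dd x\,\dd y$ as $\delta\to0$, whenever $F$ is bounded, compactly supported and continuous almost everywhere. We deduce that
\begin{align*}
\limsup_{\delta\to0}\|u\|^2&\leq C\sum_i\int\frac{|j_i|^2}{\theta_i\mu}\,\dd x,&
\limsup_{\delta\to0}\|u\cdot\nabla\psi\|^2&\leq C\sum_i\int\frac{(j_i\cdot\nabla\psi_i)^2}{\theta_i\mu}\,\dd x,\\
\limsup_{\delta\to0}\|\psi\|^2&\leq\sum_i\int\theta_i\psi_i^2\,\dd\mu,&
\lim_{\delta\to0}\langle h,u\cdot\nabla\psi\rangle&=\sum_i\int h\,j_i\cdot\nabla\psi_i\,\dd x .
\end{align*}
Since $\theta_i\mu\geq\rho_i/3$, Lemma~\ref{lem:tubes} bounds the first quantity by $C\ell^2$. By \eqref{eq:tubetest} and the choice of $\theta_0$, the next two are at most $C$, and the last is at least $\frac13$. It remains to fix a small $\delta$ and multiply $\psi$ by $4$.
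\end{proof}

\subsection{Construction of the Perturbation}

Proposition~\ref{prop:steady} deals with finitely many functions. We now add weak auxiliary flows which force any slowly decaying function to lie close to a finite set. From here on, $\delta$ is a new parameter, which is taken small after $u$ has been fixed.

\begin{proposition}\label{prop:key}
There is a universal $\sigma>0$ with the following property. For all sufficiently small $\delta$, there is a perturbation $\gamma_\delta$ with $\|\gamma_\delta\|\leq C\ell$ for which no real $f\in H^1(\mu)$ satisfies
\begin{equation}\label{eq:slow}
\int f\,\dd\mu=0,\quad\|f\|=1,\quad\delta\|\nabla f\|\leq\sigma,\quad|\langle\gamma_\delta\cdot\nabla f,\varphi\rangle|\leq\sigma\|\varphi\|_\delta\ \text{ for all }\varphi\in H^1(\mu).
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma\in(0,1)$; the constants $C$ below do not depend on it. The flux $\mu\gamma_\delta$ will be a sum of seven divergence-free fields, supported in the sets $\mathcal P'_m$, $\mathcal P_m$ and $\mathcal N$. We specify them in turn, and each time deduce a property of every solution $f$ of \eqref{eq:slow}. Each test function meets only one of the seven sets, so later choices do not affect earlier steps. We use throughout that $\gamma_\delta\cdot\nabla$ is antisymmetric on $H^1(\mu)$.

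Let $D_1=\{1\}$, $D_2=\{2\}$ and $D_3=\{3,\dots,d\}$. Write $E_m=\operatorname{span}\{e_k:k\in D_m\}$, and let $\nabla_m$ and $\Delta_m$ be the gradient and Laplacian along $E_m$. A function of $y$ which does not depend on $y_m$ is constant along $E_m$. For each $m$, fix $m'\in\{1,2,3\}\setminus\{m\}$. For any smooth vector field $B$, the field
\[
\mathsf D_mB=\delta\,\big(\partial_{x_{m'}}B-(\nabla\cdot B)\,e_{m'}\big)
\]
is divergence-free.

\emph{Step 1: The tails.} Let $\zeta:\R^d\to[0,1]$ be smooth, with $\zeta=0$ for $|x|\leq R$, $\zeta=1$ for $|x|\geq R+1$, and $|\nabla\zeta|\leq2$. Put
\[
G_m=\zeta\,\frac{\nabla_mV}{|\nabla V|^2},\qquad q_m=G_m\cdot\nabla V,\qquad\text{so that}\quad 0\leq q_m\leq1,\quad q_1+q_2+q_3=\zeta .
\]
By Assumption~\ref{ass}, we can fix $R$ so large that these are well defined and satisfy
\[
|G_m|\leq\ell,\qquad|\nabla G_m|+|\nabla\cdot G_m|\leq\sigma,\qquad|\nabla q_m|\leq2+|\nabla V| .
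\]
Let $\beta=\beta_m\in C^\infty(\T^3)$ be a fixed non-zero function, supported in $\mathcal P'_m$ and independent of $y_m$. Write $\beta'$ and $\beta''$ for its derivatives in $y_{m'}$. On $\mathcal P'_m$ we take $\mu\gamma_\delta=\mathsf D_m(\beta\mu G_m)$. Explicitly,
\[
\gamma_\delta=\beta'G_m+\delta\beta\,\big(\partial_{x_{m'}}G_m-G_m\,\partial_{x_{m'}}V\big)+\delta\beta\,(q_m-\nabla\cdot G_m)\,e_{m'} .
\]
This is bounded by $C(\ell+\delta)$. The first two terms lie in $E_m$, so $\gamma_\delta\cdot\nabla\beta'=(q_m-\nabla\cdot G_m)\beta\beta''$. Taking $\varphi=\beta'f$ in \eqref{eq:slow} gives
\[
\Big|\int(q_m-\nabla\cdot G_m)\,\beta\beta''f^2\,\dd\mu\Big|=2\,|\langle\gamma_\delta\cdot\nabla f,\beta'f\rangle|\leq C\sigma .
\]
The mean of $\beta\beta''$ is $-\int(\beta')^2\dd y<0$. Hence \eqref{eq:avg} yields $\int q_mf^2\dd\mu\leq C\sigma$ for small $\delta$. Summing over $m$, we obtain
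\begin{equation}\label{eq:tail}
\|\zeta f\|\leq C\sqrt\sigma .
\end{equation}

\emph{Step 2: High frequencies.} Fix smooth functions $\chi_m,\tilde\chi_m:\T^3\to[0,1]$, supported in $\mathcal P_m$ and independent of $y_m$, with $\chi_m\not\equiv0$ and $\tilde\chi_m=1$ near the support of $\chi_m$. Let $\tilde\zeta\in C_c^\infty(\R^d)$ equal one for $|x|\leq R+2$. For an integer $M\geq1$, we take on $\mathcal P_m$
\[
\mu\gamma_\delta=\eta\,\mathsf D_m\Big(\tilde\zeta(x)\,\tilde\chi_m(y)\sum_{k\in D_m}\frac{\sin(2\pi kMy_{m'})}{2\pi kM}\,e_k\Big).
\]
We fix $\eta>0$ so small that $|\gamma_\delta|\leq\ell$ on $\mathcal P_m$ for all $M\geq1$ and $\delta\leq1$. Where $\chi_m\neq0$ and $|x|<R+2$, we have
\[
\mu\gamma_\delta=\eta\,b,\qquad b=\sum_{k\in D_m}\cos(2\pi kMy_{m'})\,e_k .
\]
In the rest of this step, $C_*$ may also depend on $R$ and $\eta$, but not on $\delta$, $f$, $M$, or the parameters $N$ and $r$ below. We write $|\cdot|_2$ for the norm of $L^2(\dd x)$.

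Let $g=(1-\zeta)f$, so that $|g|_2+\delta|\nabla g|_2\leq C_*$. Let $\hat g$ be its unitary Fourier transform along $E_m$, with frequency $\xi\in E_m$, and let $\Pi$ be the projection onto $|\xi|>N$. Define
\[
\varphi_0=\chi_m^2\;b\cdot\nabla_m(-\Delta_m)^{-1}\Pi g,\qquad\text{so that}\qquad|\varphi_0|_2+\delta|\nabla\varphi_0|_2\leq C_*M/N .
\]
We take $\varphi=(1-\zeta)\varphi_0$ in \eqref{eq:slow}. Since $(1-\zeta)\nabla f=\nabla g+f\nabla\zeta$, this gives $|\int(b\cdot\nabla g)\varphi_0\,\dd x|\leq C_*M/N$. Both $b$ and $\chi_m$ are constant along $E_m$. Writing $x'$ for the remaining variables, Plancherel's theorem therefore gives
\begin{equation}\label{eq:planch}
\int_{|\xi|>N}\int\frac{(b\cdot\xi)^2}{|\xi|^2}\,|\chi_m\hat g|^2\,\dd x'\,\dd\xi\leq C_*\frac MN .
\end{equation}
For every $\xi\neq0$, the weight $w=(b\cdot\xi)^2/|\xi|^2$ has mean $\frac12$ on each interval $J$ of length $\delta/M$ in the variable $x_{m'}$. For $F\in H^1(J)$ and $t,t'\in J$, we have $|F(t)|^2\leq2|F(t')|^2+2|J|\int_J|F'|^2$. Multiplying by $w(t')$ and integrating in both variables,
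\[
\int_J|F|^2\leq4\int_Jw|F|^2+2|J|^2\int_J|F'|^2 .
\]
Applying this to $F=\chi_m\hat g$ and using \eqref{eq:planch}, we find that $|\chi_m\Pi g|_2^2\leq C_*(M/N+M^{-2})$.

Let $Q_m$ be convolution along $E_m$ with a smooth probability density supported in the ball of radius $r\leq\frac13$. Splitting into high and low frequencies,
\[
|\chi_m(g-Q_mg)|_2\leq2\,|\chi_m\Pi g|_2+rN|g|_2 .
\]
The function on the left is supported in $\{|x|\leq R+2\}$. We may thus fix $M$, then $N$, and then $r$, so that $\|\chi_m(g-Q_mg)\|\leq\sigma$. We also take $r$ so small that each $Q_m$ has norm at most $2$ in $L^2(\mu)$ on functions supported in this ball.

Now $Q_m$ commutes with $\nabla$, and $\delta\|\nabla g\|\leq\sigma+2\delta$. Hence \eqref{eq:local}, with weight $\chi_m^2$, gives $\|g-Q_mg\|\leq C\sigma$ for small $\delta$. Telescoping and using \eqref{eq:tail},
\[
\|f-Q_1Q_2Q_3((1-\zeta)f)\|\leq C\sqrt\sigma .
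\]
The operator applied to $f$ here has a smooth, compactly supported kernel which does not depend on $\delta$. The image of the unit ball of $L^2(\mu)$ is thus covered by finitely many balls of radius $\sigma$, whose centres we may take to be non-zero elements of $C_c^\infty$. Subtract the mean from each centre and normalise it. This produces a finite set $\mathcal H$, independent of $\delta$, such that every solution of \eqref{eq:slow} satisfies
\begin{equation}\label{eq:net}
\|f-h\|\leq C\sqrt\sigma\qquad\text{for some }h\in\mathcal H .
\end{equation}

\emph{Step 3: Low frequencies.} Let $u$ be given by Proposition~\ref{prop:steady} for this set $\mathcal H$. On $\mathcal N$ we take $\mu\gamma_\delta=S^*(\mu u)$. This completes the definition of the perturbation $\gamma_\delta$. By \eqref{eq:stair} and the preceding steps, $\|\gamma_\delta\|\leq C\ell$ for small $\delta$.

Suppose that $f$ solves \eqref{eq:slow}. Let $h$ be as in \eqref{eq:net}, and let $\psi$ be the corresponding function from Proposition~\ref{prop:steady}. Fix $\chi\in C^\infty(\T^3)$ equal to one near $\mathcal N$ and to zero near the other six sets, and put $\varphi=\chi(y)\,(\psi\circ S)$. By \eqref{eq:piola},
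\[
\gamma_\delta\cdot\nabla\varphi=\mu^{-1}\alpha(y)\,(\mu\,u\cdot\nabla\psi)\circ S=\alpha(y)\,u\cdot\nabla\psi+o(1)
\]
as $\delta\to0$, uniformly and with supports in a fixed compact set. The function $\alpha$ has mean one, and $\mathcal H$ is finite. For all sufficiently small $\delta$, it follows that $\|\varphi\|_\delta+\|\gamma_\delta\cdot\nabla\varphi\|\leq C$ and
\[
\tfrac12\leq\langle h,\gamma_\delta\cdot\nabla\varphi\rangle\leq\|h-f\|\,\|\gamma_\delta\cdot\nabla\varphi\|+|\langle\gamma_\delta\cdot\nabla f,\varphi\rangle|\leq C\sqrt\sigma .
\]
This is a contradiction if $\sigma$ is a sufficiently small universal constant.
\end{proof}

\subsection{The Upper Bound}

We use the following result of \citet[Theorem 1.3]{Wei18}. If $H$ is an m-accretive operator on a complex Hilbert space, then for all $t\geq0$,
\[
\|e^{-tH}\|\leq e^{\pi/2-t\Psi},\qquad\Psi=\inf\{\|(H-\mathrm i\omega)f\|:\ f\in D(H),\ \|f\|=1,\ \omega\in\R\}.
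\]
Let $H=-\delta^2\mathcal L-\gamma_\delta\cdot\nabla$, acting on functions with mean zero. It is m-accretive on the domain of $\mathcal L$, because $\gamma_\delta\cdot\nabla$ is antisymmetric and has relative bound zero with respect to $\mathcal L$.

Suppose that $\|f\|=1$ and $\|(H-\mathrm i\omega)f\|\leq\epsilon^2$, where $\epsilon\leq1$. The real part of $\langle(H-\mathrm i\omega)f,f\rangle$ is $\delta^2\|\nabla f\|^2$, so $\delta\|\nabla f\|\leq\epsilon$. Hence, for all $\varphi\in H^1(\mu)$,
\[
|\langle\gamma_\delta\cdot\nabla f+\mathrm i\omega f,\varphi\rangle|\leq\epsilon^2\|\varphi\|+\delta^2\|\nabla f\|\,\|\nabla\varphi\|\leq\epsilon\|\varphi\|_\delta .
\]
Fix a non-zero smooth $\chi_0\geq0$ supported in $A_7^3$, where $\gamma_\delta$ vanishes. Taking $\varphi=\chi_0f$ gives $|\omega|\int\chi_0|f|^2\dd\mu\leq C\epsilon$. By \eqref{eq:local}, the integral is at least $c$ when $\epsilon$ is below a universal constant. Thus $|\omega|\leq C\epsilon$, and $|\langle\gamma_\delta\cdot\nabla f,\varphi\rangle|\leq C\epsilon\|\varphi\|_\delta$.

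One of $\operatorname{Re}f$ and $\operatorname{Im}f$ has norm at least $1/\sqrt2$. After normalisation, it satisfies \eqref{eq:slow} with $C\epsilon$ in place of $\sigma$. Proposition~\ref{prop:key} therefore shows that $\Psi\geq c$ for all sufficiently small $\delta$.

Since $\mathcal L+\delta^{-2}\gamma_\delta\cdot\nabla=-\delta^{-2}H$, the perturbation $\delta^{-2}\gamma_\delta$ has relaxation time at most $C\delta^2$. Its energy is at most $C_1^2\ell^2\delta^{-4}$, with $C_1$ universal. For large $K$, the choice $\delta^2=C_1\ell/\sqrt K$ gives $T(K)\leq C\ell/\sqrt K$. \qed

\section{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

Write $\mathcal I(q)=\int|\nabla q|^2/q\,\dd x$ for the Fisher information, so that $\mathcal I(\mu)=\|\nabla V\|^2=\kappa d\lambda$. We use two standard facts. The Poincar\'e constant $1/\lambda$ is subadditive under convolution, and convolution does not increase $\mathcal I$.

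\subsection{The Upper Bound on a Torus}

We first prove \eqref{eq:sqrt} for a smooth positive density $\mu=e^{-V}$ on $\R^d/N\Z^d$, with the same definitions. Both $\lambda\ell^2$ and $\kappa$ are invariant under dilations, so we take $N=1$.

\emph{Step 1: Two entropy bounds.} A smooth positive probability density $q$ on the circle satisfies $\sup q\leq1+\frac12\int|q'|\leq1+\frac12\sqrt{\mathcal I(q)}$. By tensorisation of entropy and Jensen's inequality, such a density on $\T^d$ satisfies
\begin{equation}\label{eq:stam}
\int q\log q\,\dd x\leq d\log\Big(1+\tfrac12\sqrt{\mathcal I(q)/d}\Big).
\end{equation}
Next, let $\mathsf h=-\int\mu\log\mu\,\dd x\leq0$. For independent $x,x'\sim\mu$, the Poincar\'e inequality gives
\[
16\,\E\operatorname{dist}(x_k,x_k')^2\leq\E|e^{2\pi\mathrm ix_k}-e^{2\pi\mathrm ix_k'}|^2\leq8\pi^2/\lambda .
\]
Each marginal of $\mu$ thus has second moment at most $\pi^2/(2\lambda)$ about some point. Comparison with a Gaussian bounds its differential entropy by $\frac12\log(\pi^3e/\lambda)$. By subadditivity,
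\begin{equation}\label{eq:ent}
e^{\mathsf h/d}\leq\min\{1,\,10/\sqrt\lambda\}.
\end{equation}

\emph{Step 2: The length of the heat flow.} Let $p_t(x,z)$ be the kernel of $e^{t\mathcal L}$ with respect to $\mu$. It is smooth and positive for $t>0$. Define
\[
I(t)=\iint p_t\log p_t\,\dd\mu\,\dd\mu\geq0,\qquad J(t)=-I'(t)=\iint|\nabla_z\log p_t|^2\,p_t\,\dd\mu\,\dd\mu>0 .
\]
Since $\int\nabla_zp_t(x,z)\,\mu(\dd x)=0$, the densities $q_t^x=p_t(x,\cdot)\mu$ satisfy $\int\mathcal I(q^x_t)\,\mu(\dd x)=J(t)+\mathcal I(\mu)$. Also, $I(t)=\mathsf h+\iint q_t^x\log q_t^x\,\dd z\,\mu(\dd x)$. Averaging \eqref{eq:stam} over $x$, and using Jensen's inequality and \eqref{eq:ent}, we obtain
\[
e^{I/d}\leq1+5\sqrt\kappa+5\sqrt{J/(d\lambda)} .
\]
Put $B=2+10\sqrt\kappa$. At times when $I\geq d\log B$, this gives $\sqrt J\geq\frac1{10}\sqrt{d\lambda}\,e^{I/d}$. Writing $\sqrt J=-I'/\sqrt J$, the integral of $\sqrt J$ over these times is at most
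\[
\frac{10}{\sqrt{d\lambda}}\int_{d\log B}^\infty e^{-I/d}\,\dd I=\frac{10}B\sqrt{\frac d\lambda}\leq5\sqrt{\frac d\lambda}.
\]
Over the remaining times, the integral of $J$ is at most $d\log B$. By the Cauchy--Schwarz inequality,
\[
\Lambda:=\int_0^{1/\lambda}\sqrt{J(t)}\,\dd t\leq\sqrt{d/\lambda}\,\big(5+\sqrt{\log B}\big).
\]

\emph{Step 3: An admissible flow.} Draw $(\xi,Y_{1/\lambda})$ from the law $p_{1/\lambda}\,\mu\otimes\mu$, and solve
\[
\dot Y_t=-\nabla_z\log p_t(\xi,Y_t)
\]
backwards on $(0,1/\lambda]$. The Fokker--Planck equation can be written as $\partial_tq_t^x=\nabla\cdot(q_t^x\,\nabla_z\log p_t)$, which is the continuity equation of this ordinary differential equation. Hence $(\xi,Y_t)$ has law $p_t\,\mu\otimes\mu$ for each $t$. In particular, $Y_t\sim\mu$ and $\E|\dot Y_t|^2=J(t)$.

Since $\Lambda<\infty$, the paths have finite length and extend to $t=0$. We have $Y_0=\xi$, because $Y_t\to\xi$ in probability. The deterministic change of time $s=\Lambda^{-1}\int_0^t\sqrt J$ now gives a process $X$ on $[0,1]$ with marginals $\mu$ and action $\Lambda^2$. Finally,
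\[
\E|h(X_1)-h(X_0)|^2=2\langle h,h-e^{\mathcal L/\lambda}h\rangle\geq2(1-e^{-1})\Var_\mu h .
\]
Thus $X$ is admissible, and $\ell\leq\Lambda$.

\subsection{The Upper Bound on $\R^d$}

Let $\mu_N$ be the image of $\mu*\mathrm N(0,N^{-2}I)$ on $\R^d/N\Z^d$. It has a smooth positive density. Projection onto the torus increases neither the Poincar\'e constant nor, by the Cauchy--Schwarz inequality, the Fisher information. Hence $1/\lambda(\mu_N)\leq1/\lambda+N^{-2}$ and $\mathcal I(\mu_N)\leq\mathcal I(\mu)$. The actions of the flows constructed above therefore have upper limit at most the square of the right side of \eqref{eq:sqrt}.

Lift these flows to processes $X^N$ in $\R^d$ which start in $[-N/2,N/2)^d$. Their initial laws converge to $\mu$, so they are tight, as in Appendix~\ref{app:lower}. For $h\in C_c^\infty(\R^d)$, tightness implies that $h$ and its $N$-periodisation agree along $X^N$ with probability tending to one. Both conditions in \eqref{eq:admissible} thus pass to any limit point. Lower semicontinuity of the action gives \eqref{eq:sqrt}.

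\subsection{Sharpness}

We construct a measure on $\R^3$ concentrated near an embedded hypercube. Let $k$ be large and $n=2^k$. Assign distinct numbers $a_{\mathbf u}\in\{1/n,2/n,\dots,1\}$ to the vertices $\mathbf u\in\{0,1\}^k$. Each edge joins a vertex $\mathbf u$ of even parity to a vertex $\mathbf v$ of odd parity, and we represent it by the segment
\[
\Gamma_{\mathbf{uv}}(s)=\big((1-s)a_{\mathbf u},\ s\,a_{\mathbf v},\ s\big),\qquad s\in[0,1].
\]
Let $\nu$ be the law of $\Gamma_{\mathbf{uv}}(s)$ for a uniformly chosen edge and a uniform $s$. Put $\mu_3=\nu*\mathrm N(0,n^{-6}I)$. Let $\mu$ be the product of $\lfloor d/3\rfloor$ copies of $\mu_3$, with standard Gaussians in any remaining coordinates. Its potential has a bounded Hessian and a gradient whose norm grows linearly, so Assumption~\ref{ass} holds.

\emph{The spectral gap.} The squared oscillation of a smooth function $f$ along a segment is at most $3\int_0^1|\nabla f(\Gamma_{\mathbf{uv}}(s))|^2\dd s$. By the Poincar\'e inequality for the hypercube, the variance of $f$ over the vertices is at most $k/4$ times its mean squared increment over the edges. Comparing each point of a segment with a randomly chosen endpoint gives $\Var_\nu f\leq Ck\int|\nabla f|^2\dd\nu$. By convolution and tensorisation, $\lambda\geq c/k$. Since $\mathcal I(\mu)\leq dn^6$, we also have $\log(2+\kappa)\leq Ck$.

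\emph{The action.} Let $\chi:\R\to[0,1]$ be smooth, equal to zero on $(-\infty,\frac13]$ and to one on $[\frac23,\infty)$. Put $r=1/(100n)$. For $x\in\R^3$ within distance $r$ of $\Gamma_{\mathbf{uv}}$, set
\[
H(x)=(1-\chi(x_3))\,\mathbf u+\chi(x_3)\,\mathbf v\in[0,1]^k .
\]
This is well defined. Indeed, if $x$ is within $r$ of both $\Gamma_{\mathbf{uv}}(s)$ and $\Gamma_{\mathbf u'\mathbf v'}(s')$, then $(1-s)|a_{\mathbf u}-a_{\mathbf u'}|\leq4r$ and $s|a_{\mathbf v}-a_{\mathbf v'}|\leq4r$. Hence $\mathbf u=\mathbf u'$ if $x_3\leq\frac23$, and $\mathbf v=\mathbf v'$ if $x_3\geq\frac13$.

Extend $H$ to $\R^3$ by multiplying it by a cut-off with gradient at most $Cn$, which equals one within distance $r/2$ of the segments. In that region $\sum_{i=1}^k|\nabla H_i|\leq C$, since adjacent vertices differ in one coordinate. Its complement has $\mu_3$-measure at most $Cn^{-4}$ by Chebyshev's inequality, and there the sum is at most $Ckn$. Thus $\sum_i|\nabla H_i|$ has norm at most $C$ in $L^2(\mu_3)$. Moreover, $H_i$ takes each of the values $0$ and $1$ with probability at least $\frac{k-1}{2k}-Cn^{-4}$, so its variance is at least $\frac18$ for large $k$.

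Let $X$ be an admissible flow for $\mu$, and let $X'$ be one of its three-dimensional blocks. Since $0\leq H_i\leq1$,
\[
\frac k8\leq\sum_i\E|H_i(X'_1)-H_i(X'_0)|\leq\int_0^1\E\Big[|\dot X'_s|\sum_i|\nabla H_i(X'_s)|\Big]\dd s\leq C\Big(\E\int_0^1|\dot X_s'|^2\,\dd s\Big)^{1/2}.
\]
Squaring and summing over the blocks gives $\ell^2\geq cdk^2$. Therefore $\lambda\ell^2/d\geq ck\geq c\log(2+\kappa)$. Finally, the bound $\lambda\ell^2/d\geq ck$ and \eqref{eq:sqrt} together force $\kappa\to\infty$ as $k\to\infty$. \qed

\end{document}
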